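# On the optimality and dominance of disjunctive cuts: two short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischetti, Lodi and Tramontani proved that the cut generating LP of a split disjunction has a closed-form optimal solution when the point to be separated is a vertex and the two disjunctive multipliers sum to one. We give a shorter proof, which compares this solution directly with any other one. It uses no auxiliary lemma and no duality, and it never computes the optimal value. We also shorten the proof of their characterization of strictly dominated cuts, by replacing a dimension argument with a line segment. With a suitably adjusted condition on the multipliers, the characterization then holds whenever the disjunctive hull is nonempty.

**Mathematics Subject Classification** 90C10 · 90C11 · 90C57

## 1 Introduction

Let $P:=\{x\in\mathbb R^n: Ax\ge b\}$, with $A$ of size $m\times n$, be the continuous relaxation of a mixed-integer linear program. A disjunction

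$$\pi x\le\pi_0\quad\text{OR}\quad \pi x\ge\pi_0+1 \tag{1}$$

selects two parts $P_0$ and $P_1$ of $P$. The inequalities $\gamma x\ge\gamma_0$ valid for $Q:=\operatorname{conv}(P_0\cup P_1)$ are the disjunctive cuts of Balas [2], called *split* cuts by Cook et al. [5]. We work with the affine functions

$$s(x):=Ax-b,\qquad p(x):=\pi x-\pi_0,\qquad q(x):=1-p(x),\qquad f(x):=\gamma x-\gamma_0 .$$

Thus $P_0=\{x\in P:p(x)\le0\}$, $P_1=\{x\in P:q(x)\le 0\}$, and the cut reads $f\ge0$. The Cut Generating Linear Program (CGLP) for a point $x^*\in P$ is

$$\text{(CGLP)}\qquad \min\ f(x^*) \tag{2}$$

$$f=us-u_0p=vs-v_0q \tag{3}$$

$$u,v,u_0,v_0\ge0, \tag{4}$$

where $u,v\in\mathbb R^m$ are row vectors and (3) is an identity between affine functions. Equating coefficients in (3) gives the usual constraints $\gamma=uA-u_0\pi=vA+v_0\pi$ and $\gamma_0=ub-u_0\pi_0=vb+v_0(\pi_0+1)$. One way to truncate the cone (3)–(4) is the *trivial normalization*

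$$u_0+v_0=1. \tag{5}$$

Balas and Perregaard [3] showed how the intersection cut [1] of an LP basis arises as a CGLP solution. For a suitable disjunction, this cut is a Gomory mixed-integer cut [7]. Fischetti, Lodi and Tramontani [6, Theorem 2] proved that, at a vertex $x^*$, the solution given by a basis defining $x^*$ is optimal under (5). We take this as the main theorem of [6]. Their proof bounds the violation of all feasible solutions in a lemma, and then checks that the bound is attained. Bonami [4, Sects. 3–4] later obtained the result by solving a membership LP, dual to a reduced form of the CGLP, and studying its dual feasible bases.

These are the two proofs we know of, and both pass through the optimal value. Ours rests on the following observation instead: under (5), no solution can exceed another one in *both* $u_0$ and $v_0$.

Section 2 contains this proof and compares it with the earlier ones. Section 3 deals with the characterization of dominated cuts [6, Theorem 5], which we extend from full-dimensional to nonempty $Q$. We also point out that its original form tacitly excludes the null row $0x\ge0$. The remaining theorem of [6], Theorem 8, is a substitution followed by a rescaling and is not treated here.

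## 2 Optimality by comparison

Write $[w]_+$ for the componentwise positive part of a vector $w$, so that $[w]_+-[-w]_+=w$.

**Theorem 1** ([6, Theorem 2]) *Let $x^*$ be a vertex of $P$ with $\eta^*:=p(x^*)\in[0,1]$. Split $Ax\ge b$ into $Bx\ge b_B$ and $Nx\ge b_N$, with $B$ square and nonsingular and $Bx^*=b_B$. Then*

$$u_0^*=1-\eta^*,\quad v_0^*=\eta^*,\quad u_B^*=[\pi B^{-1}]_+,\quad v_B^*=[-\pi B^{-1}]_+,\quad u_N^*=v_N^*=0,$$

*together with $f^*:=u^*s-u_0^*p$, form an optimal solution of the CGLP with normalization (5).*

*Proof* Conditions (4) and (5) are clear, and (3) holds because

$$(u^*-v^*)s(x)=\pi B^{-1}(Bx-Bx^*)=p(x)-\eta^*=u_0^*p(x)-v_0^*q(x).$$

By (5), any feasible solution $(f,u,v,u_0,v_0)$ has $u_0\le u_0^*$ or $v_0\le v_0^*$. In the first case,

$$f(x^*)\ \ge\ -u_0\,p(x^*)\ \ge\ -u_0^*\,p(x^*)\ =\ f^*(x^*), \tag{6}$$

where the three steps use $us(x^*)\ge0$, $p(x^*)\ge0$ and $u^*s(x^*)=0$, respectively. In the second case, (6) holds with $v,v_0,q$ in place of $u,u_0,p$. □

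### 2.1 What has been saved?

The first inequality in (6) only says that slacks are nonnegative. It appears, for the two sides of the disjunction, as UB1 and UB2 in [6, Lemma 1], and again in [4, Lemma 3].

From that point, the proof in [6] takes three more steps. It chooses the weights $1-\eta^*$ and $\eta^*$ for the two inequalities, combines them into the bound $-f(x^*)\le(u_0+v_0)\eta^*(1-\eta^*)$, and evaluates the candidate to see that it meets this bound. The proof in [4] instead removes the sign constraints on $u_0$ and $v_0$, eliminates variables, dualizes, and solves the dual.

Our proof replaces these steps with the middle inequality of (6), so each competing solution is examined on one side of the disjunction only. There is also a smaller, purely notational saving: one identity replaces the separate feasibility checks for $\gamma$ and $\gamma_0$.

The fact, noted in [6], that optimal solutions use only tight rows can be read off the same chain. Let $0<\eta^*<1$ and take an optimal solution with, say, $u_0\le u_0^*$. Equality in (6) gives $us(x^*)=0$ and $u_0=u_0^*$. Hence $v_0=v_0^*$, so the second case applies too and gives $vs(x^*)=0$.

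### 2.2 More terms, other weights

The comparison does not depend on the number of terms, on their being parallel, or on the coefficients in (5) being equal. Consider a disjunction $p_1\le0$ OR $\dots$ OR $p_k\le0$, where each $p_h$ is affine and $p_h(x^*)>0$. Given weights $\alpha\in\mathbb R^k_+\setminus\{0\}$, its CGLP is

$$\min\Big\{f(x^*):\ f=u^hs-w_hp_h,\ \ u^h\ge0,\ w_h\ge0\ \ (h=1,\dots,k),\ \ \sum_h\alpha_hw_h=1\Big\}. \tag{7}$$

Let $x^*$ be a vertex with basis $B$ as above, and put $s_B(x):=B(x-x^*)$. As $B$ is nonsingular, there are row vectors $r^h$ with $p_h/p_h(x^*)=1-r^hs_B$. If $r$ is their componentwise maximum, then $rs_B\ge1$ is the classical cut of Balas [1,2].

**Proposition 2** *Under these assumptions, a positive multiple of $rs_B-1$ is optimal for (7).*

*Proof* Put $w_h^*:=c/p_h(x^*)$, with $c>0$ chosen so that $\sum_h\alpha_hw_h^*=1$. Then $f^*:=c(rs_B-1)$ equals $c(r-r^h)s_B-w_h^*p_h$ for every $h$, so it is feasible. Any feasible solution has $w_h\le w_h^*$ for some $h$, whence $f(x^*)\ge-w_hp_h(x^*)\ge-w_h^*p_h(x^*)=f^*(x^*)$. □

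## 3 Dominated cuts without dimension

In this section we adopt the standing convention of [6] that $0x\ge-1$ is a nonnegative combination of the rows of $Ax\ge b$. This can always be arranged by appending it as a row.

Our only tool is the affine Farkas Lemma [8, Corollary 7.1h]: *an affine function that is nonnegative on a nonempty polyhedron $\{x:g_1(x)\ge0,\dots,g_l(x)\ge0\}$, with $g_1,\dots,g_l$ affine, is a nonnegative combination of $g_1,\dots,g_l$ and the constant $1$.* By the convention, the constant can be omitted when the system includes $s\ge0$.

Call $(u,v,u_0,v_0)$ a *certificate* of $f$ if (3)–(4) hold. The CGLP is built on the standard fact [2] that, for $Q\ne\emptyset$, the inequality $f\ge0$ is valid for $Q$ exactly when $f$ has a certificate. Sufficiency is clear. Necessity is Farkas Lemma applied to $P_0$ and to $P_1$ when both are nonempty. For completeness, suppose that one of them, say $P_0$, is empty. Then $\delta:=\min_{x\in P}p(x)>0$, and Farkas Lemma on $P_1$ gives $f=vs-v_0q$. Hence $f\ge-v_0\ge-(v_0/\delta)p$ on $P$, and Farkas Lemma on $P$ gives $f=us-(v_0/\delta)p$.

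### 3.1 A segment is enough

For an affine function $f$, let $P_f:=\{x\in P:f(x)\ge0\}$.

**Definition 3** ([6, Definition 3]) A cut $f\ge0$, valid for $Q$ but not for $P$, is *strictly dominated* if $P_g\subsetneq P_f$ for some cut $g\ge0$ valid for $Q$.

**Theorem 4** *Assume $Q\neq\emptyset$, and let $f\ge0$ be valid for $Q$ but not for $P$. This cut is strictly dominated if and only if $f$ has a certificate with $u_i>0$ and $v_i>0$ for some row $i$ that is slack at some point of $P_f$.*

*Proof* Take such a certificate, and a point $x\in P_f$ with $s_i(x)>0$. Lowering $u_i$ and $v_i$ by $\varepsilon:=\min\{u_i,v_i\}$ gives a certificate of $g:=f-\varepsilon s_i$, and clearly $P_g\subseteq P_f$. Pick $y\in P$ with $f(y)<0$. The segment from $x$ to $y$ contains a point $z\ne y$ with $f(z)=0$. Since $s_i(x)>0$ and $s_i(y)\ge0$, we have $s_i(z)>0$, so $z\in P_f\setminus P_g$.

Conversely, let $g\ge0$ be valid for $Q$, with $P_g\subseteq P_f$ and $z\in P_f\setminus P_g$. As $P_g\supseteq Q\ne\emptyset$, Farkas Lemma gives $f=\lambda g+\mu s$ with $\lambda\ge0$ and $\mu\ge0$. Here $\lambda>0$, because $f\ge0$ is not valid for $P$. Therefore $\mu s(z)=f(z)-\lambda g(z)>0$, so some row $i$ has $\mu_i>0$ and $s_i(z)>0$. Adding $\mu$ to both $u$ and $v$ in a certificate of $\lambda g$ gives the required certificate of $f$. □

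**Corollary 5** ([6, Theorem 5]) *Assume that $Q$ is full dimensional and that no row of $Ax\ge b$ is $0x\ge0$. A cut valid for $Q$ but not for $P$ is strictly dominated if and only if it has a certificate in which the supports of $u$ and $v$ intersect.*

*Proof* A nonzero affine function $s_i$ cannot vanish on the full-dimensional set $Q\subseteq P_f$, so every row is slack at some point of $P_f$. □

### 3.2 Comments

The two algebraic moves in the proof of Theorem 4, subtracting a common multiplier and adding one back, come from [6]. The difference lies in how strictness is obtained. In [6] this takes a separate lemma (Lemma 4), which relies on the face induced by the cut spanning a hyperplane. One point of a segment does the same job in any dimension. In particular, Theorem 4 covers formulations with equality constraints. The assumption in [6, Theorem 5] that the cut comes from an extreme ray is not needed either.

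The exclusion of the null row in Corollary 5 is not stated in [6]. It is harmless in practice, but the result is false without it.

*Example 1* Let $n=1$, $s_1=x$, $s_2=3-2x$ and $s_3=0$, and take the disjunction $x\le1$ OR $x\ge2$. Then $P=[0,\tfrac32]$ and $Q=[0,1]$. The cut $f=1-x\ge0$ has the certificate $u_0=v_0=v_2=1$, with all other multipliers zero. This is an extreme ray of the cone (3)–(4), since (3) forces $u_0=v_0=v_2$ on this support. The cut is not strictly dominated, because $P_f=Q$. Yet setting also $u_3=v_3=1$ gives a certificate with intersecting supports. Theorem 4 disregards row 3, which is slack nowhere. □
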